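\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}_n(\mathcal{G})}
\newcommand{\SCD}{\mathrm{SCD}}

\title{A Short Proof of the Estimation Error Bound for Learning from\\
Similarity-Confidence and Confidence-Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When class labels are hard to obtain, a binary classifier can be trained on unlabeled pairs that carry two weak labels, similarity-confidence and confidence-difference. Tate, Sugiyama, and Uchida gave an unbiased risk estimator for this setting and an estimation error bound for its minimizer. Their proof uses two earlier risk identities, a fifteen-case analysis of the coefficients, and a two-sided uniform deviation bound. In this paper, we give a proof that needs none of these. Once the loss is grouped by instance, the result follows from one elementary lemma about the weights and a single use each of symmetrization, contraction, and McDiarmid's inequality. No assumption is added, and the constants improve. The same argument covers the convex combination estimator and the case of noisy supervision.
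\end{abstract}

\section{Introduction}
Weakly supervised learning replaces exact class labels with information that is easier to collect. One line of work attaches this information to pairs of instances~\cite{SU}. Examples are Similarity-Confidence (Sconf) learning~\cite{sconf} and Confidence-Difference (ConfDiff) classification~\cite{confdiff}. Tate et al.~\cite{SCD} introduced \emph{SconfConfDiff classification}, in which every pair carries both weak labels.

The main result of~\cite{SCD} has two parts. Their estimator $\widehat R_{\SCD}$ is unbiased for the classification risk $R$ (their Theorem~3.2), and, with probability at least $1-\delta$, its minimizer satisfies
\begin{equation}\label{eq:old}
R(\hat g_{\SCD})-R(g^*)\le 12L_\ell\Rad+(2\pi_+^2+2\pi_-^2+5)\,C_\ell\sqrt{\frac{\log(2/\delta)}{2n}}
\end{equation}
(their Theorem~3.5; the notation is recalled below).

The only proof we know is the original one. It obtains unbiasedness by combining identities from~\cite{sconf} and~\cite{confdiff}, once for each of four loss terms. For Eq.~\eqref{eq:old}, it bounds a gradient over fifteen regions of the two weak labels, estimates the range of the loss in a separate calculation, and controls the uniform deviation in both directions.

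In this paper, we start by collecting the loss terms that belong to the same instance. The estimator becomes the average of two identically distributed, weighted, pointwise empirical risks. Each weight averages to a class posterior probability, which gives unbiasedness. The identity $|a-b|+|a+b|=2\max\{|a|,|b|\}$ replaces the case analysis. Finally, a single one-sided supremum controls the estimation error.

Section~\ref{sec:weights} presents the regrouping and the lemma on the weights. Sections~\ref{sec:unbiased} and~\ref{sec:bound} give the two parts of the main result, with $10$, $6$, and $\log(1/\delta)$ in place of $12$, $2\pi_+^2+2\pi_-^2+5$, and $\log(2/\delta)$. Sections~\ref{sec:convex} and~\ref{sec:noise} deduce the bounds for the convex combination estimator and for noisy supervision.

\section{Related Works and Preliminaries}
This section fixes the notation, recalls the three estimators, and identifies the earlier ideas on which our proof draws.

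\subsection{Ordinary Binary Classification Setting}
Let $(\x,y)\in\mathcal X\times\{-1,+1\}$ have distribution $p(\x,y)$, where $\mathcal X\subseteq\mathbb R^d$. We write $r_y(\x)=p(y\mid\x)$ for the class posterior and $\pi_y=\E[r_y(\x)]$ for the class prior, and we shorten the subscripts $\pm1$ to $\pm$. For a non-negative loss $\ell$, the risk of $g:\mathcal X\to\mathbb R$ is
\begin{equation}\label{eq:risk}
R(g)=\E_{p(\x,y)}[\ell(g(\x),y)]=\E_{p(\x)}\Big[\sum_{y}r_y(\x)\,\ell(g(\x),y)\Big].
\end{equation}
A pair consists of two independent draws $(\x,y)$ and $(\x',y')$ whose labels are hidden. The learner receives $n$ independent pairs $(\x_i,\x_i')$ with their weak labels.

\subsection{Similarity-Confidence (Sconf) Learning}
Cao et al.~\cite{sconf} use the weak label $s(\x,\x')=p(y=y'\mid\x,\x')$. It is symmetric and lies in $[0,1]$. By independence, for either value of $y$,
\begin{equation}\label{eq:s}
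s(\x,\x')=r_y(\x)\,r_y(\x')+(1-r_y(\x))\,r_{-y}(\x').
\end{equation}
With $s_i=s(\x_i,\x_i')$ and $\pi_+\ne\pi_-$, their estimator is
\[
\widehat R_{\mathrm{Sconf}}(g)=\frac1{2n}\sum_{i=1}^n\sum_y\frac{s_i-\pi_{-y}}{\pi_y-\pi_{-y}}\big\{\ell(g(\x_i),y)+\ell(g(\x_i'),y)\big\}.
\]

\subsection{Confidence-Difference (ConfDiff) Classification}
Wang et al.~\cite{confdiff} use the weak label $c(\x,\x')=r_+(\x')-r_+(\x)$. It is antisymmetric and lies in $[-1,1]$. For either value of $y$,
\begin{equation}\label{eq:c}
y\,c(\x,\x')=r_y(\x')-r_y(\x).
\end{equation}
With $c_i=c(\x_i,\x_i')$, their estimator is
\[
\widehat R_{\mathrm{CD}}(g)=\frac1{2n}\sum_{i=1}^n\sum_y\big\{(\pi_y-yc_i)\,\ell(g(\x_i),y)+(\pi_y+yc_i)\,\ell(g(\x_i'),y)\big\}.
\]

\subsection{SconfConfDiff Classification}
Tate et al.~\cite{SCD} observe both weak labels. Writing $s=s(\x,\x')$ and $c=c(\x,\x')$, they define
\begin{align}
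\mathcal L(\x,\x')&=\big(2\pi_+(\pi_+-c)+\pi_--s\big)\ell(g(\x),+1)
+\big(2\pi_-(\pi_--c)+\pi_+-s\big)\ell(g(\x'),-1),\notag\\
\widehat R_{\SCD}(g)&=\frac1{2n}\sum_{i=1}^n\big\{\mathcal L(\x_i,\x_i')+\mathcal L(\x_i',\x_i)\big\}.\label{eq:scd}
\end{align}

Several ingredients of our proof have precedents. Reducing a pairwise sample to pointwise ones is used by Bao et al.~\cite{SU}. The two averages in Eq.~\eqref{eq:averages} below are pointwise forms of Lemma~3 of~\cite{confdiff} and Lemma~2 of~\cite{sconf}. Chiang and Sugiyama~\cite{unified} give a general framework for risk identities that includes Sconf learning. Bounding the expected estimation error by a one-sided deviation is a textbook argument~\cite[Chapter~26]{UML}, and applying concentration to differences of losses is also standard~\cite{Koltchinskii}. Our contribution is to arrange these ideas so that the case analysis and the imported identities become unnecessary. No result of~\cite{SCD,sconf,confdiff} is used in the proofs.

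\section{The Proposed Proof and Analysis}\label{sec:main}
We now state the results. All proofs are in Appendix~\ref{app:proof}, and the main result needs only Appendices~\ref{app:weights}--\ref{app:bound}.

\subsection{Grouping the Loss by Instance}\label{sec:weights}
Define
\begin{align}
w_y(\x,\x')&=2\pi_y\big(\pi_y-y\,c(\x,\x')\big)+\pi_{-y}-s(\x,\x'),\label{eq:w}\\
h_g(\x,\x')&=\sum_y w_y(\x,\x')\,\ell(g(\x),y).\label{eq:h}
\end{align}
Because $s$ is symmetric and $c$ is antisymmetric,
\[
\mathcal L(\x,\x')=w_+(\x,\x')\,\ell(g(\x),+1)+w_-(\x',\x)\,\ell(g(\x'),-1).
\]
Hence $\mathcal L(\x,\x')+\mathcal L(\x',\x)=h_g(\x,\x')+h_g(\x',\x)$, and $\widehat R_{\SCD}(g)$ equals
\begin{equation}\label{eq:regroup}
\widehat R(g)=\frac1{2n}\sum_{i=1}^n\big\{h_g(\x_i,\x_i')+h_g(\x_i',\x_i)\big\}.
\end{equation}
Unlike $\mathcal L$, the function $h_g$ evaluates $g$ at only one point. The next lemma contains everything we need to know about the weak labels.

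\begin{lemma}\label{lem:weights}
The weights in Eq.~\eqref{eq:w} satisfy the following with $K=5$ and $M=6$:
\begin{enumerate}
\item[(a)] $\E_{p(\x')}[w_y(\x,\x')]=r_y(\x)$ for all $\x$ and $y$;
\item[(b)] $\sum_y|w_y(\x,\x')|\le K$ for all $\x,\x'$;
\item[(c)] $\sum_y\big(|w_y(\x,\x')|+|w_y(\x',\x)|\big)\le M$ for all $\x,\x'$.
\end{enumerate}
\end{lemma}

Part (c) is the inequality that the fifteen cases of~\cite{SCD} establish.

\subsection{Unbiased Risk Estimator of SconfConfDiff}\label{sec:unbiased}
As is implicit in~\cite{SCD}, we take the weighted loss terms in $\mathcal L$ to be integrable. This is automatic for a bounded loss. Part (a) then gives the first half of the main result.

\begin{theorem}[Theorem 3.2 in~\cite{SCD}]\label{thm:unbiased}
For every class prior,
\[
\E_{p(\x)p(\x')}\Big[\tfrac12\big(\mathcal L(\x,\x')+\mathcal L(\x',\x)\big)\Big]=R(g).
\]
In particular, $\E[\widehat R_{\SCD}(g)]=R(g)$.
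\end{theorem}

\subsection{Estimation Error Analysis}\label{sec:bound}
We work under the assumptions of~\cite{SCD}. Every $g$ in the class $\G$ satisfies $\|g\|_\infty\le C_g$. For each $y$, the function $\ell(\cdot,y)$ is $L_\ell$-Lipschitz, and $0\le\ell(z,y)\le C_\ell$ when $|z|\le C_g$. Let $g^*$ and $\hat g_{\SCD}$ minimize $R$ and $\widehat R_{\SCD}$ over $\G$, respectively. The Rademacher complexity is
\[
\Rad=\E\Big[\sup_{g\in\G}\frac1n\sum_{i=1}^n\sigma_i\,g(\x_i)\Big],
\]
where the $\x_i$ are independent draws from $p(\x)$ and the $\sigma_i$ are independent uniform signs, independent of the data. As usual, suprema over $\G$ are taken to be measurable.

\begin{theorem}[cf.\ Theorem 3.5 in~\cite{SCD}]\label{thm:bound}
Let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:new}
R(\hat g_{\SCD})-R(g^*)\le10L_\ell\Rad+6C_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.
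\end{equation}
\end{theorem}

Since $\Rad\ge0$ and $2\pi_+^2+2\pi_-^2\ge(\pi_++\pi_-)^2=1$, Eq.~\eqref{eq:new} implies Eq.~\eqref{eq:old} for every $n$, every class prior, and every $\delta\in(0,1)$. For $\delta\ge1$ there is nothing to prove.

The regrouping also avoids a step of the original proof that needs further justification. Lemma~A.5 of~\cite{SCD} applies the contraction inequality, which concerns functions of one real variable, to a loss that depends on both $g(\x)$ and $g(\x')$. We apply it only to $h_g$. The resulting Lipschitz constant is $5L_\ell$ rather than the $3L_\ell$ used there, but the one-sided argument multiplies it by $2$ rather than $4$.

\subsection{Analysis of the Convex Combination}\label{sec:convex}
The other estimator of~\cite{SCD} is $\gamma\widehat R_{\mathrm{Sconf}}+(1-\gamma)\widehat R_{\mathrm{CD}}$, where $\gamma\in[0,1]$ and $m=|\pi_+-\pi_-|>0$. Let $\hat g_\gamma$ minimize it over $\G$.

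\begin{theorem}[cf.\ Theorems 3.1 and B.1 in~\cite{SCD}]\label{thm:convex}
This estimator is unbiased. Under the assumptions of Section~\ref{sec:bound}, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat g_\gamma)-R(g^*)\le\Big(\frac{2\gamma}m+6(1-\gamma)\Big)L_\ell\Rad
+\Big(\frac{2\gamma}m+4(1-\gamma)\Big)C_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}

The bound in~\cite{SCD} has first coefficient $4\gamma/m+8(1-\gamma)$, the same second coefficient, and $\log(4/\delta)$. The endpoint $\gamma=1$ recovers Theorem~4 of~\cite{sconf}. The endpoint $\gamma=0$, where $m>0$ is not needed, recovers Theorem~3 of~\cite{confdiff}.

\subsection{Analysis of Noisy Class Prior and Label Noise}\label{sec:noise}
Suppose that Eq.~\eqref{eq:scd} is computed from inexact values $\bar s_i$, $\bar c_i$, $\bar\pi_+$, and $\bar\pi_-=1-\bar\pi_+$. Call the result $\bar R_{\SCD}$, let $\bar g_{\SCD}$ minimize it over $\G$, and put
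\[
e_i=|\bar s_i-s_i|+|\bar\pi_+-\pi_+|+\sum_y\big(|\bar\pi_y^2-\pi_y^2|+|\bar\pi_y\bar c_i-\pi_yc_i|\big).
\]

\begin{theorem}[cf.\ Theorem 3.7 in~\cite{SCD}]\label{thm:noise}
Under the assumptions of Section~\ref{sec:bound}, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\bar g_{\SCD})-R(g^*)\le10L_\ell\Rad+6C_\ell\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{2C_\ell}n\sum_{i=1}^ne_i.
\]
\end{theorem}

Each term is at most half of its counterpart in~\cite{SCD}, and the bound reduces to Eq.~\eqref{eq:new} when there is no noise.

\section{Conclusion}
We gave a short proof of the unbiasedness and the estimation error bound of SconfConfDiff classification, with smaller constants. The proof uses only the conditional means of the weights and two bounds on their size, so it also applies to Sconf learning, ConfDiff classification, and their convex combinations. We did not revisit the results of~\cite{SCD} on variance, class prior estimation, or risk correction, and we do not claim that our constants are optimal.

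\section*{Impact Statement}
This work simplifies the analysis of an existing method and introduces no new algorithm or data.

\appendix

\section{Proof of Section~\ref{sec:main}}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
\begin{proof}
Averaging Eqs.~\eqref{eq:c} and~\eqref{eq:s} over $\x'$ replaces $r_{\pm}(\x')$ by $\pi_{\pm}$. Thus
\begin{equation}\label{eq:averages}
\E_{p(\x')}[\pi_y-yc]=r_y(\x),\qquad
\E_{p(\x')}[s-\pi_{-y}]=(\pi_y-\pi_{-y})\,r_y(\x).
\end{equation}
Therefore $\E_{p(\x')}[w_y(\x,\x')]=\big(2\pi_y-(\pi_y-\pi_{-y})\big)r_y(\x)=r_y(\x)$, which is (a).

Next, $w_y(\x,\x')=a-b$ and $w_y(\x',\x)=a+b$, where
\[
a=\pi_y(2\pi_y-1)+(1-s),\qquad b=2\pi_y\,yc.
\]
Here $|a|\le1+\pi_y$ and $|b|\le2\pi_y\le1+\pi_y$, so
\[
|a-b|\le1+3\pi_y,\qquad |a-b|+|a+b|=2\max\{|a|,|b|\}\le2+2\pi_y.
\]
Summing over $y=\pm1$ gives (b) with $K=5$ and (c) with $M=6$.
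\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbiased}}
\begin{proof}
Integrate Eq.~\eqref{eq:h} over $\x'$ first. By (a) and Eq.~\eqref{eq:risk},
\begin{equation}\label{eq:mean}
\E[h_g(\x,\x')]=\E_{p(\x)}\Big[\sum_yr_y(\x)\,\ell(g(\x),y)\Big]=R(g).
\end{equation}
The pair $(\x',\x)$ has the same distribution as $(\x,\x')$, so $\E[h_g(\x',\x)]=R(g)$ too. Averaging the two identities proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
We use three textbook inequalities, all of which the original proof also uses. Below, $Z_1,\dots,Z_n$ are independent and identically distributed.

\begin{itemize}
\item \textbf{Symmetrization}~\cite[Lemma~26.2]{UML}. For a uniformly bounded class $\mathcal F$ of real functions,
\[
\E\sup_{f\in\mathcal F}\Big(\E f(Z_1)-\frac1n\sum_if(Z_i)\Big)\le2\,\E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(Z_i).
\]
\item \textbf{Contraction} (\cite{LT}, in the form of~\cite[Lemma~26.9]{UML}). If $A\subset\mathbb R^n$ is bounded and $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $\rho$-Lipschitz, then
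\[
\E\sup_{z\in A}\sum_i\sigma_i\phi_i(z_i)\le\rho\,\E\sup_{z\in A}\sum_i\sigma_iz_i.
\]
\item \textbf{McDiarmid's inequality}~\cite{McDiarmid}. If replacing any one argument changes $\Phi(Z_1,\dots,Z_n)$ by at most $B/n$, then $\Phi\le\E\Phi+B\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\end{itemize}

\begin{lemma}\label{lem:general}
Let $w_\pm$ be any measurable weights satisfying (a)--(c) with constants $K$ and $M$, and define $\widehat R$ by Eqs.~\eqref{eq:h} and~\eqref{eq:regroup}. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $g\in\G$ satisfies
\[
R(g)-R(g^*)\le\widehat R(g)-\widehat R(g^*)+2KL_\ell\Rad+MC_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{lemma}

\begin{proof}
Let $Z_i=(\x_i,\x_i')$ and
\[
\Phi=\sup_{g\in\G}\Big\{R(g)-R(g^*)-\big(\widehat R(g)-\widehat R(g^*)\big)\Big\}.
\]
The contribution of $Z_i$ to $\widehat R(g)-\widehat R(g^*)$ is $1/(2n)$ times a sum of four terms. Each term is a weight multiplied by a difference of two losses in $[0,C_\ell]$. By (c), the contribution is at most $MC_\ell/(2n)$ in absolute value, for every $g$. Replacing $Z_i$ therefore changes $\Phi$ by at most $MC_\ell/n$. By McDiarmid's inequality, it remains to show that $\E\Phi\le2KL_\ell\Rad$.

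Eq.~\eqref{eq:mean} uses only (a), so $\E[h_g(Z_i)]=R(g)$ and $\E[\widehat R(g^*)]=R(g^*)$. Hence
\begin{align*}
\E\Phi=\E\sup_{g\in\G}\big(R(g)-\widehat R(g)\big)
&\le\E\sup_{g\in\G}\Big(R(g)-\frac1n\sum_ih_g(Z_i)\Big)\\
&\le2\,\E\sup_{g\in\G}\frac1n\sum_i\sigma_ih_g(Z_i)\\
&\le2KL_\ell\Rad.
\end{align*}
For the first inequality, $\widehat R$ is the average of $\frac1n\sum_ih_g(\x_i,\x_i')$ and $\frac1n\sum_ih_g(\x_i',\x_i)$. These have the same distribution as processes in $g$, and the supremum of an average is at most the average of the suprema. The second inequality is symmetrization. The third is contraction with the pairs held fixed: we have $h_g(Z_i)=\phi_i(g(\x_i))$, where $\phi_i(z)=\sum_yw_y(\x_i,\x_i')\,\ell(z,y)$ is $KL_\ell$-Lipschitz by (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By Lemma~\ref{lem:weights}, Lemma~\ref{lem:general} applies to $\widehat R=\widehat R_{\SCD}$ with $K=5$ and $M=6$. Take $g=\hat g_{\SCD}$, for which $\widehat R(g)-\widehat R(g^*)\le0$.
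\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
The estimators $\widehat R_{\mathrm{Sconf}}$ and $\widehat R_{\mathrm{CD}}$ have the form of Eq.~\eqref{eq:regroup}, with weights $(s-\pi_{-y})/(\pi_y-\pi_{-y})$ and $\pi_y-yc$, respectively. Both satisfy (a) by Eq.~\eqref{eq:averages}.

The function $|s-\pi_+|+|s-\pi_-|$ is convex in $s$ and equals $1$ at $s=0$ and $s=1$. So the Sconf weights satisfy (b) and (c) with $K=1/m$ and $M=2/m$. For the ConfDiff weights, $|\pi_y-yc|\le\pi_y+1$ and $|\pi_y-c|+|\pi_y+c|=2\max\{\pi_y,|c|\}\le2$, so $K=3$ and $M=4$ suffice.

The convex combination of the two weights thus satisfies (a)--(c) with $K=\gamma/m+3(1-\gamma)$ and $M=2\gamma/m+4(1-\gamma)$. Eq.~\eqref{eq:mean} gives unbiasedness, and Lemma~\ref{lem:general} with $g=\hat g_\gamma$ gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}
\begin{proof}
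By Eq.~\eqref{eq:w}, the noise changes each of the two weights of label $y$ in the $i$th pair by at most
\[
2|\bar\pi_y^2-\pi_y^2|+2|\bar\pi_y\bar c_i-\pi_yc_i|+|\bar\pi_+-\pi_+|+|\bar s_i-s_i|.
\]
These four bounds sum to $4e_i$. Each weight multiplies a difference of two losses in $[0,C_\ell]$, so for every $g\in\G$,
\[
\widehat R_{\SCD}(g)-\widehat R_{\SCD}(g^*)\le\bar R_{\SCD}(g)-\bar R_{\SCD}(g^*)+\frac{2C_\ell}n\sum_{i=1}^ne_i.
\]
At $g=\bar g_{\SCD}$ we have $\bar R_{\SCD}(g)-\bar R_{\SCD}(g^*)\le0$. Lemma~\ref{lem:general} with $K=5$ and $M=6$ completes the proof.
\end{proof}

\end{document}
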